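\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{trace}}

\title{Kernel LMS with a pre-tuned dictionary\\ can track as well as the Kalman filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernel least-mean-square (KLMS) filter is usually regarded as a cheap but suboptimal substitute for Bayesian filtering. How much of the loss can be recovered by designing its dictionary? We answer this question for a nonlinear system that drifts slowly as a Gaussian process. We determine, with its exact leading constant, the least steady-state error of Gaussian KLMS over all dictionaries and step sizes, and we find the unique optimal density of dictionary elements. For Gaussian inputs and a squared-exponential system covariance, an explicit bandwidth and a Gauss--Hermite dictionary of polylogarithmic size make KLMS asymptotically optimal among all causal predictors. With a fixed kernel, this happens for no other input law or covariance. For non-Gaussian inputs in $\R^L$ and the same covariance, KLMS stays within a factor $(27/16)^{L/4}$ of the optimum. No independence assumption is used: the input may be any stationary ergodic sequence with full support and enough moments.
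\end{abstract}

\noindent\textbf{Keywords:} kernel least-mean-square algorithm, dictionary design, tracking, Kalman filter, Gaussian processes

\section{Introduction}

Kernel adaptive filters for nonlinear system identification fall into two main families. Filters of KLMS type \cite{Liu,Richard} have a cost per sample that is linear in the model order. Recursive least-squares filters \cite{Engel} propagate a matrix and have a quadratic cost. The second family contains the Kalman filter for a drifting Gaussian process, whose budgeted version is the kernel recursive least-squares tracker \cite{KRLST}. KLMS updates were derived from Bayesian recursions in \cite{Park,VV} by discarding or freezing the posterior covariance, and the resulting loss of optimality is pointed out in \cite{Park}.

The order of these filters is kept finite by a dictionary. Its elements are normally selected among the inputs, for instance by approximate linear dependence \cite{Engel} or by coherence \cite{Richard}. Such rules aim at a good approximation space. When the weights are updated by LMS, however, the dictionary also acts as a preconditioner, and two dictionaries with nearly the same span may track very differently.

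Gaussian KLMS was analyzed for random dictionaries in \cite{Parreira,Gao}. Chen, Gao, Richard and Bermudez \cite{Chen} treated the dictionary as a parameter, modeled the learning curve under an independence assumption, and left the design problem open. A related model is given in \cite{Takizawa}, and a steady-state tracking formula for KLMS with an unbounded dictionary in \cite{Park}. For linear filters of fixed order, tracking theory is classical \cite{Widrow,Benveniste,Guo}. It splits the error into noise and lag terms. It also shows that LMS matches the Kalman filter to first order when the covariance of the weight drift is proportional to the correlation matrix of the regressor. That theory does not cover dictionary design, where the order must grow as the drift slows down and the correlation matrix becomes arbitrarily ill-conditioned.

In this paper, we solve the design problem for a system whose drift per sample has a small amplitude $\delta$. Let $\sigma_v^2$ be the noise variance, $Q$ the covariance operator of the system, and $r(w)=E\{\kappa(x,w)^2\}$. The least excess errors of an arbitrary predictor and of a KLMS filter are, respectively,
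\[
J_B\sim\delta\,\sigma_v\tr Q^{1/2}
\qquad\text{and}\qquad
J_K\sim\delta\,\sigma_v\sqrt c\int\sqrt{r(w)}\,dw,
\]
where $c$ is an explicit constant (Theorems \ref{th:bayes} and \ref{th:design}). The optimal density of elements is proportional to $r^{-1/2}$, so it is highest where inputs are rare. Our main result is that the two errors coincide exactly when the input is Gaussian, with covariance $R_{xx}$, and the system has a squared-exponential covariance whose length-scale matrix $\Lambda$ is related to the kernel bandwidth matrix $\Sigma$ by
\begin{equation}\label{eq:match}
\Lambda=4\Sigma+\Sigma R_{xx}^{-1}\Sigma
\end{equation}
(Theorem \ref{th:main}). This equation can be solved for $\Sigma$ whatever $\Lambda$ and $R_{xx}$ are. For other input laws, $\Sigma=\Lambda/6$ loses at most $0.57$ dB per input dimension (Theorem \ref{th:any}). Finally, in the Gaussian case we give an explicit optimal dictionary with $O(\log^L(1/\delta))$ elements (Theorem \ref{th:size}).

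\section{KLMS algorithm}

\subsection{Problem formulation}

Let $0<\delta<1$ and $a=\sqrt{1-\delta^2}$. We use the drift model of \cite{KRLST,Bogunovic}:
\begin{equation}\label{eq:model}
y(n)=f_n(x_n)+v(n),\qquad f_0=g_0,\qquad f_n=a f_{n-1}+\delta g_n .
\end{equation}

\begin{assumption}
The sequence $(x_n)$ in $\R^L$ is stationary and ergodic. Its marginal law $\rho$ has full support and a finite moment of order $4L$. The $g_n$ are independent copies of a measurable, centered, stationary Gaussian field $g$ with continuous covariance $q(x-x')$, where $q(0)=1$. The $v(n)$ are independent $\mathcal N(0,\sigma_v^2)$ variables with $\sigma_v>0$. The three sequences are mutually independent.
\end{assumption}

This assumption holds throughout. It allows tapped delay lines driven by colored signals. Fix a positive definite matrix $\Sigma$ and put
\[
\kappa(x,w)=\kappa_w(x)=\exp\big(-\tfrac12(x-w)^\top\Sigma^{-1}(x-w)\big).
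\]
Given a dictionary $w_1,\dots,w_M$ and step sizes $\eta_i>0$, the KLMS filter starts from zero weights and runs
\begin{equation}\label{eq:klms}
\hat y(n)=\sum_{i=1}^M\alpha_i(n)\kappa(x_n,w_i),\qquad
\alpha_i(n+1)=\alpha_i(n)+\eta_i\,[y(n)-\hat y(n)]\,\kappa(x_n,w_i).
\end{equation}
The filter of \cite{Chen} has $\Sigma=\sigma^2I$ and equal step sizes. A general $\Sigma$ amounts to a linear preprocessing of the input. Unequal step sizes amount, up to rounding, to repeating elements. Our lower bounds allow them, but the optimum will be attained with a common step size and distinct elements. The criterion is the steady-state excess mean-square error
\[
J=\lim_{n\to\infty}E\{(f_n(x_n)-\hat y(n))^2\}.
\]
We shall see that this limit exists in $[0,\infty]$. Let $J_K(\delta)$ be its infimum over all $M$, $w_i$ and $\eta_i$. Asymptotic statements refer to $\delta\to0$ with the input process, $q$, $\sigma_v$ and $\Sigma$ fixed.

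Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$. Let $Q$ be the operator on this space with kernel $q(x-x')$. Denote its nonzero eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and its orthonormal eigenfunctions by $\chi_j$. Let $\hat q$ be the spectral measure of $g$, and define
\begin{equation}\label{eq:const}
\begin{gathered}
r(w)=\|\kappa_w\|_\rho^2,\qquad
c=\frac1{(2\pi)^L|\Sigma|}\int e^{\xi^\top\Sigma\xi}\,\hat q(d\xi),\\
N_B=\sum_j\sqrt{\lambda_j},\qquad N_K=\sqrt c\int\sqrt{r(w)}\,dw .
\end{gathered}
\end{equation}
The constants $c$, $N_B$ and $N_K$ may be infinite. The function $r$ is proportional to the density of $\rho*\mathcal N(0,\Sigma/2)$, so it is positive, smooth and Lipschitz. The moment condition and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tail}
\int_{\|w\|>W}\sqrt{r(w)}\,dw=O(W^{-3L/2}).
\end{equation}
Thus $N_K<\infty$ if and only if $c<\infty$. In that case we may realize $g$ as a process convolution \cite{Higdon},
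\begin{equation}\label{eq:nu}
g=\int\kappa_w\,\nu(w)\,dw,
\end{equation}
where $\nu$ is the stationary Gaussian field with spectral measure $(2\pi)^{-L}|\Sigma|^{-1}e^{\xi^\top\Sigma\xi}\hat q(d\xi)$. Its variance is $c$.

\subsection{Optimal solution}

The best causal predictor of $f_n(x_n)$ is its conditional mean given $x_0,\dots,x_n$ and $y(0),\dots,y(n-1)$. It is computed by the Kalman filter for \eqref{eq:model}. By stationarity its error is nonincreasing in $n$, and we denote the limit by $J_B(\delta)$. We first bound $J_B$ from below.

Fix $t>0$, let $n=\lfloor t/\delta\rfloor$, and condition on the inputs. Given $f_0$, the vector $(f_i(x_i))_{1\le i\le n}$ has covariance
\[
C_{ij}=(a^{|i-j|}-a^{i+j})\,q(x_i-x_j)=\delta\,[\min(i\delta,j\delta)\,q(x_i-x_j)+o(1)],
\]
uniformly in $i,j$. Let $P_k$ be the variance of its $k$-th coordinate given noisy observations of the earlier ones. Revealing the state of the system $k$ steps earlier can only help a predictor. The Markov property and stationarity therefore give $J_B\ge E\{P_k\}$ for every $k$. The determinant of a Gaussian covariance is the product of the successive conditional variances. Hence
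\begin{equation}\label{eq:logdet}
J_B\ge\frac{\sigma_v^2}n\sum_{k=1}^nE\{\log(1+P_k/\sigma_v^2)\}
=\frac{\sigma_v^2}n\,E\{\log\det(I+C/\sigma_v^2)\}.
\end{equation}

By the ergodic theorem, the measure with mass $\delta$ at each point $(i\delta,x_i)$ converges weakly to $ds\otimes\rho$ on $[0,t]\times\R^L$, almost surely. Thus $\tr C^p\to\tr(W_t\otimes Q)^p$ for every $p\ge1$, where $W_t$ is the operator with kernel $\min(s,s')$ on $[0,t]$. Its eigenvalues are $4t^2/((2k-1)^2\pi^2)$, $k\ge1$. We have $\tr C\le t^2$, and $s^{-1}\log(1+s/\sigma_v^2)$ is a uniform limit of polynomials on $[0,t^2]$. Consequently,
\[
\log\det(I+C/\sigma_v^2)\longrightarrow
\sum_{j,k}\log\Big(1+\frac{4t^2\lambda_j}{(2k-1)^2\pi^2\sigma_v^2}\Big)
=\sum_j\log\cosh\frac{t\sqrt{\lambda_j}}{\sigma_v}.
\]
Apply Fatou's lemma in \eqref{eq:logdet}, and then let $t\to\infty$. This proves
\begin{equation}\label{eq:bayeslow}
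\liminf_{\delta\to0}J_B(\delta)/\delta\ge\sigma_vN_B .
\end{equation}

\section{Performance analysis}

We next establish a tracking formula for LMS filters whose order may grow without bound. It will be applied both to KLMS and to a filter that attains \eqref{eq:bayeslow}.

\subsection{Preliminaries and assumptions}

Let $\phi:\R^L\to\R^M$ be bounded and measurable. Put $\phi_k=\phi(x_k)$ and $\beta=\sup_x\|\phi(x)\|^2$. For a reference sequence $(y_k)_{k\ge0}$, let $\Err[y]=(e_k)$ be defined by
\[
e_k=y_k-\theta_k^\top\phi_k,\qquad\theta_{k+1}=\theta_k+e_k\phi_k,\qquad\theta_0=0 .
\]
The map $\Err$ is linear. The filter \eqref{eq:klms} corresponds to $\phi=(\sqrt{\eta_i}\,\kappa_{w_i})_i$. If $y_k=\vartheta^\top\phi_k+z_k$, the usual energy relation \cite{Hassibi} reads
\[
\|\vartheta-\theta_{k+1}\|^2=\|\vartheta-\theta_k\|^2-(2-\|\phi_k\|^2)e_k^2+2e_kz_k .
\]
Sum it first with $z=0$ and then with $\vartheta=0$. For $\beta\le1$ this gives
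\begin{equation}\label{eq:energy}
\sum_k\Err[\vartheta^\top\phi]_k^2\le\frac{\|\vartheta\|^2}{2-\beta},
\qquad
\sum_{k\le n}\Err[z]_k^2\le4\sum_{k\le n}z_k^2 .
\end{equation}

Let $d=\Err[(a^kg(x_k))_k]$ be the response to one drift increment. The response of the weights to one noise sample is $u_1=\phi_0$, $u_{k+1}=(I-\phi_k\phi_k^\top)u_k$. Given the inputs, the contributions of the different $g_j$ and $v(j)$ are centered and independent. By stationarity, the excess error at time $n$ is therefore
\[
E\{d_n^2\}+\delta^2\sum_{k<n}E\{d_k^2\}+\sigma_v^2\sum_{k=1}^nE\{(\phi_k^\top u_k)^2\}.
\]
It converges in $[0,\infty]$ to
\begin{equation}\label{eq:split}
J=J_{\rm noise}+J_{\rm lag},\qquad
J_{\rm noise}=\sigma_v^2\sum_{k\ge1}E\{(\phi_k^\top u_k)^2\},\qquad
J_{\rm lag}=\delta^2\sum_{k\ge0}E\{d_k^2\}.
\end{equation}

From now on $\phi$ and $M$ depend on $\delta$, which may run through any sequence tending to zero. Put $K_\delta(x,x')=\delta^{-1}\phi(x)^\top\phi(x')$. The lag analysis uses the following form of convergence.

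\begin{assumption}\label{as:lim}
There are a separable Hilbert space $H$ and a map $F\in L^2(\rho;H)$ such that the kernel $K(x,x')=\langle F(x),F(x')\rangle$ has the following property. For every ball there are functions $A_\delta,B_\delta\ge0$ with $\|A_\delta\|_\rho\|B_\delta\|_\rho\to0$ and
\[
|K_\delta(x,x')-K(x,x')|\le A_\delta(x)B_\delta(x')
\]
for all $x$ in the ball and all $x'$, both outside a $\rho$-null set.
\end{assumption}

Define $\Phi:H\to L^2(\rho)$ by $\Phi h=\langle F(\cdot),h\rangle$. Then $T=\Phi\Phi^*$ is the operator with kernel $K$. For $f\in L^2(\rho)$, the singular value decomposition of $\Phi$ shows that
\begin{equation}\label{eq:Tnorm}
\|f\|_T^2:=\min\{\|h\|_H^2:\Phi h=f\}=2\int_0^\infty\|e^{-sT}f\|_\rho^2\,ds,
\end{equation}
where $\min\emptyset=\infty$.

\subsection{Noise error analysis}

We have $\|u_{k+1}\|^2=\|u_k\|^2-(2-\|\phi_k\|^2)(\phi_k^\top u_k)^2$. For $\beta\le1$, summation bounds $\sum_k(\phi_k^\top u_k)^2$ by $\|\phi_0\|^2/(2-\beta)$.

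A matching lower bound holds for every $\beta$. Almost surely, all $\phi_k$ and $u_k$ lie in the range of $E\{\phi_0\phi_0^\top\}$, and we work in this space. By ergodicity there are $p$ and $\epsilon>0$ such that, almost surely, $\sum_{k=n}^{n+p}\phi_k\phi_k^\top\succeq\epsilon I$ for infinitely many $n$. Suppose that $\sum_k(\phi_k^\top u_k)^2<\infty$. Then $u_{k+1}-u_k\to0$, and hence $\sum_{k=n}^{n+p}(\phi_k^\top u_n)^2\to0$. It follows that $\liminf\|u_n\|=0$, so that $2\sum_k(\phi_k^\top u_k)^2\ge\|\phi_0\|^2$. This is also true when the series diverges. Therefore
\begin{equation}\label{eq:noise}
J_{\rm noise}\ge\frac{\sigma_v^2}2E\{\|\phi_0\|^2\},
\qquad\text{and}\qquad
J_{\rm noise}\le\frac{\sigma_v^2}{2-\beta}E\{\|\phi_0\|^2\}\quad\text{if }\beta\le1 .
\end{equation}

\subsection{Lag error analysis}

\emph{Lower bound.} Suppose that Assumption \ref{as:lim} holds. Fix $f\in L^2(\rho)$ and $t>0$, and put $n=\lfloor t/\delta\rfloor$. Let $e=\Err[y]$, where either $y_k=f(x_k)$ for all $k$, or $y_k=a^kf(x_k)$ for all $k$. We claim that
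\begin{equation}\label{eq:avg}
\liminf_{\delta\to0}\ \delta\sum_{k\le n}E\{e_k^2\}\ge\int_0^t\|e^{-sT}f\|_\rho^2\,ds .
\end{equation}

Let $z(s,x)$ be a finite sum of terms, each the indicator of an interval in $s$ times a bounded function of $x$ with bounded support. Such functions are dense in $\mathcal L=L^2([0,t];L^2(\rho))$. Put
\[
z_k=z(k\delta,x_k),\qquad\tilde z_j=z_j+\delta\sum_{j<k\le n}K_\delta(x_k,x_j)z_k .
\]
Since $y_k=e_k+\delta\sum_{j<k}K_\delta(x_k,x_j)e_j$, we have $\sum_{k\le n}z_ky_k=\sum_{j\le n}e_j\tilde z_j$. Thus
\begin{equation}\label{eq:dual}
\delta\sum_{k\le n}e_k^2\ge2\delta\sum_{k\le n}z_ky_k-\delta\sum_{j\le n}\tilde z_j^2 .
\end{equation}
The right side no longer involves the weights, and we can compute its limit.

Replacing $K_\delta$ by $K$ changes $\tilde z$, in the norm $(\delta\sum_j\tilde z_j^2)^{1/2}$, by at most
\[
\|z\|_\infty\Big(\delta\sum_{k\le n}A_\delta(x_k)\Big)\Big(\delta\sum_{j\le n}B_\delta(x_j)^2\Big)^{1/2}.
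\]
The expectation of this quantity tends to zero. By the ergodic theorem for $H$-valued variables \cite{Krengel}, almost surely and uniformly in $s\in[0,t]$,
\[
\delta\sum_{s/\delta<k\le n}F(x_k)z_k\longrightarrow Z(s):=\int_s^t\Phi^*z(s')\,ds' .
\]
Approximate the continuous function $Z$ uniformly by step functions, and apply the ergodic theorem again. Since $a^k\to1$ uniformly for $k\le n$, the right side of \eqref{eq:dual} converges in probability to
\[
2\langle z,f\rangle_{\mathcal L}-\|(I+V^*)z\|_{\mathcal L}^2,\qquad\text{where }(Vh)(s)=T\int_0^sh(s')\,ds' .
\]
The left side of \eqref{eq:dual} is nonnegative, so this constant bounds the lower limit of its expectation. The Volterra operator $I+V$ is invertible, and $(I+V)^{-1}f$ is the function $s\mapsto e^{-sT}f$. The supremum over $z$ is $\|(I+V)^{-1}f\|^2_{\mathcal L}$, which proves \eqref{eq:avg}.

Now condition on $g$, use Fatou's lemma, and let $t\to\infty$. We obtain
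\begin{equation}\label{eq:laglow}
\liminf_{\delta\to0}J_{\rm lag}/\delta\ge\tfrac12E\{\|g\|_T^2\}.
\end{equation}

\medskip\noindent\emph{Upper bound.} Suppose in addition that there are random vectors $\vartheta$, with $(g,\vartheta)$ independent of the inputs, such that
\begin{equation}\label{eq:recover}
\beta\to0,\qquad E\{\|g-\vartheta^\top\phi\|_\rho^2\}=o(\delta),\qquad
\limsup\delta E\{\|\vartheta\|^2\}\le E\{\|g\|_T^2\}<\infty .
\end{equation}
Write $d=d'+d''$, where $d'=\Err[(a^k\vartheta^\top\phi_k)_k]$. By \eqref{eq:energy} and $\sum_ka^{2k}=\delta^{-2}$, we have $\delta\sum_kE\{(d''_k)^2\}\to0$.

Let $b_k\ge0$ be given by $b_k^2=E\{\Err[\vartheta^\top\phi]_k^2\}$. By \eqref{eq:energy} and \eqref{eq:recover},
\[
\limsup\delta\sum_kb_k^2\le\tfrac12E\{\|g\|_T^2\}.
\]
On the other hand, \eqref{eq:avg}, together with \eqref{eq:energy} for the residual $g-\vartheta^\top\phi$, gives
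\[
\liminf\delta\sum_{k\le n}b_k^2\ge E\Big\{\int_0^t\|e^{-sT}g\|_\rho^2\,ds\Big\}.
\]
In view of \eqref{eq:Tnorm}, these two bounds imply
\begin{equation}\label{eq:tight}
\lim_{t\to\infty}\limsup_{\delta\to0}\ \delta\sum_{k>n}b_k^2=0 .
\end{equation}

It remains to account for the factor $a^k$. Write $a^k=1-\sum_{j=1}^k\pi_j$, with $\pi_j=(1-a)a^{j-1}$. Then $\|\pi\|_1=1$ and $\|\pi\|_2\le\delta$. Linearity, stationarity and Minkowski's inequality give $E\{(d'_k)^2\}^{1/2}\le b_k+(\pi*b)_k$. Split $b$ at the index $n$ and use Young's inequality on each part:
\[
\|\pi*b\|_2\le\delta\sqrt{n+1}\,\|b\|_2+\Big(\sum_{k>n}b_k^2\Big)^{1/2}.
\]
For fixed $t$ we have $\delta\sqrt{n+1}\to0$, so \eqref{eq:tight} yields $\delta\|\pi*b\|_2^2\to0$. We have proved the following.

\begin{lemma}[Lag error]\label{lem:lag}
Assumption \ref{as:lim} implies \eqref{eq:laglow}. If \eqref{eq:recover} also holds, then $J_{\rm lag}/\delta\to\frac12E\{\|g\|_T^2\}$.
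\end{lemma}

As a first application, we show that \eqref{eq:bayeslow} is sharp. Suppose that $N_B<\infty$. Choose $\zeta\to0$ so that $\zeta/\delta\to\infty$ slowly enough to have $\zeta\sum_{\sqrt{\lambda_j}<\zeta}\sqrt{\lambda_j}=o(\delta)$. Take the features $(\delta\sqrt{\lambda_j}/\sigma_v)^{1/2}\chi_j$ with $\sqrt{\lambda_j}\ge\zeta$.

Bessel's inequality gives $\sum_j\lambda_j\chi_j(x)^2\le E\{g(x)^2\}=1$, so $\beta\le\delta/(\sigma_v\zeta)\to0$. Assumption \ref{as:lim} holds with $T=Q^{1/2}/\sigma_v$ and $A_\delta^2=B_\delta^2=\sigma_v^{-1}\sum_{\sqrt{\lambda_j}<\zeta}\sqrt{\lambda_j}\chi_j^2$. Let $\vartheta^\top\phi$ be the orthogonal projection of $g$ on the features. Its mean-square error is $\sum_{\sqrt{\lambda_j}<\zeta}\lambda_j=o(\delta)$, and $\delta E\{\|\vartheta\|^2\}\le\sigma_vN_B=E\{\|g\|_T^2\}$. By \eqref{eq:noise} and Lemma \ref{lem:lag}, both terms of \eqref{eq:split} are asymptotic to $\delta\sigma_vN_B/2$. This extends the classical finite-dimensional formula \cite{Benveniste,Guo}.

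\begin{theorem}[Optimal tracking error]\label{th:bayes}
As $\delta\to0$, $J_B(\delta)/\delta\to\sigma_vN_B$.
\end{theorem}

\section{Dictionary design}

\subsection{Optimal dictionary}

Represent a KLMS filter by the measure $m_\delta$ with mass $m_i=\eta_i/\delta$ at $w_i$. Then
\[
K_\delta(x,x')=\int\kappa_w(x)\kappa_w(x')\,dm_\delta(w),\qquad E\{\|\phi_0\|^2\}=\delta\int r\,dm_\delta .
\]
Vague convergence of measures means convergence against continuous functions with compact support.

We first show that elements escaping to infinity play no role. For each $b>0$, full support and compactness of the unit sphere provide a bounded set $Y$ such that $\rho\{x\in Y:u^\top\Sigma^{-1}x>b\}$ is bounded away from zero over unit vectors $u$. Since $\kappa(x,w)=\kappa(x,0)\kappa(0,w)e^{x^\top\Sigma^{-1}w}$, it follows that
\begin{equation}\label{eq:growth}
\kappa(0,w)\,e^{b\|w\|}\le C_b\sqrt{r(w)}\qquad\text{for all }w .
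\end{equation}
In particular, the supremum $\bar\kappa(w)$ of $\kappa_w$ over a fixed ball is $o(\sqrt{r(w)})$ as $\|w\|\to\infty$.

Suppose that $\int r\,dm_\delta\le C$ and that $m_\delta\to m$ vaguely. Then $\int r\,dm\le\liminf\int r\,dm_\delta$. We claim that Assumption \ref{as:lim} holds with $H=L^2(m)$ and $F(x)=\kappa(x,\cdot)$. Split the integrals defining $K_\delta$ and $K$ with a continuous, compactly supported cutoff that equals one for $\|w\|\le W$. The inner parts converge uniformly in $(x,x')$, because their integrands are uniformly bounded and equicontinuous in $w$. For $x$ in the ball, the outer parts are bounded by
\[
\int_{\|w\|>W}\bar\kappa(w)\kappa_w(x')\,d(m_\delta+m)(w).
\]
The $L^2(\rho)$ norm of this function is at most $2C\sup_{\|w\|>W}\bar\kappa/\sqrt r$, which vanishes as $W\to\infty$. We may thus take $A_\delta=1$ and let $B_\delta(x')$ be the supremum of $|K_\delta(x,x')-K(x,x')|$ over the ball.

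\medskip\noindent\emph{Lower bound.} Let $m'$ be the density of the absolutely continuous part of $m$. We show that
\begin{equation}\label{eq:deconv}
E\{\|g\|_T^2\}\ge c\int\frac{dw}{m'(w)} .
\end{equation}
First let $c<\infty$, and suppose that $g=\int\kappa_wh(w)\,dm(w)$ in $L^2(\rho)$ with $h\in L^2(m)$. The integral $\int\sqrt r\,|h|\,dm$ is finite by Cauchy--Schwarz, and $\int\sqrt r\,|\nu|\,dw$ is almost surely finite by \eqref{eq:tail}. By \eqref{eq:growth}, the signed measure $\kappa(0,w)(h\,dm-\nu\,dw)$ has exponential moments of all orders. By \eqref{eq:nu}, its Laplace transform vanishes at $\Sigma^{-1}x$ for $\rho$-almost all $x$, and hence everywhere. So $h\,dm=\nu\,dw$. Thus $\|g\|_T^2\ge\int\nu^2/m'\,dw$, with $0/0=0$. For each $w$ we have $E\{\nu(w)^2\}=c$ and $\nu(w)\ne0$ almost surely, so taking expectations proves \eqref{eq:deconv}.

If $c=\infty$, restrict $\hat q$ to increasing balls. By \eqref{eq:Tnorm}, $E\{\|g\|_T^2\}=2\int_0^\infty\tr(e^{-2sT}Q)\,ds$ is monotone in $Q$, and \eqref{eq:deconv} follows in the limit.

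Now take any sequence of filters along which $J/\delta$ has a finite limit. By \eqref{eq:noise}, $\int r\,dm_\delta$ is bounded, so $m_\delta$ has vaguely convergent subsequences. By \eqref{eq:noise}, \eqref{eq:laglow} and \eqref{eq:deconv}, every subsequential limit $m$ satisfies
\begin{equation}\label{eq:cost}
\lim\frac J\delta\ \ge\ \frac{\sigma_v^2}2\int r\,dm+\frac c2\int\frac{dw}{m'(w)}\ \ge\ \sigma_vN_K .
\end{equation}
The last step is the inequality of arithmetic and geometric means. For $c<\infty$, it is an equality only when $m$ is absolutely continuous with density
\begin{equation}\label{eq:mstar}
m_*(w)=\frac{\sqrt c}{\sigma_v\sqrt{r(w)}} .
\end{equation}

\medskip\noindent\emph{Upper bound.} Let $c<\infty$. For $m=m_*\,dw$, the choice $h=\nu/m_*$ and \eqref{eq:deconv} give $E\{\|g\|_T^2\}=\sigma_vN_K$. By \eqref{eq:noise} and Lemma \ref{lem:lag}, a family of filters therefore has $J/\delta\to\sigma_vN_K$ if
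\begin{equation}\label{eq:c1}
m_\delta\to m_*\,dw\text{ vaguely},\qquad\beta\to0,\qquad\limsup\int r\,dm_\delta\le N_K/\sigma_v,
\end{equation}
and if some coefficients $\alpha_i$, depending on $\nu$, satisfy
\begin{equation}\label{eq:c2}
E\Big\{\Big\|g-\sum_i\alpha_i\kappa_{w_i}\Big\|_\rho^2\Big\}=o(\delta),\qquad
\limsup\sum_i\frac{E\{\alpha_i^2\}}{m_i}\le\sigma_vN_K .
\end{equation}

Let $U=[-W,W]^L$ with $W=\delta^{-1/(2L)}$, and let $p=\min(m_*,\delta^{-3/4})$. By slicing along each axis in turn, divide $U$ into boxes $U_i$ of equal $p$-mass and of diameter at most $\delta^2$. Let $w_i$ be the center of $U_i$, and put $m_i=\int_{U_i}p$ and $\alpha_i=\int_{U_i}\nu$. All step sizes are then equal.

Vague convergence is clear, and $\beta=O(\delta^{1/4})$. Since $r$ is Lipschitz, $\int r\,dm_\delta\le N_K/\sigma_v+O(\delta^{3/4})$. By Minkowski's inequality and \eqref{eq:tail}, the root-mean-square approximation error is at most
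\[
\sqrt c\int_{U^c}\sqrt r\,dw+O(\delta^2|U|)=O(\delta^{3/4}).
\]
Finally, by Cauchy--Schwarz,
\[
\sum_i\frac{E\{\alpha_i^2\}}{m_i}\le c\sum_i\frac{|U_i|^2}{m_i}\le c\int_U\frac{dw}p\le\sigma_vN_K+O(\delta^{1/4}).
\]
So \eqref{eq:c1} and \eqref{eq:c2} hold, and we have the following result.

\begin{theorem}[Optimal dictionary]\label{th:design}
As $\delta\to0$, $J_K(\delta)/\delta\to\sigma_vN_K$. If $c<\infty$, this limit is attained by filters with distinct elements and a common step size. Moreover, for every family of filters that attains it, $m_\delta$ converges vaguely to the density \eqref{eq:mstar}.
\end{theorem}

The usual dictionaries do not even attain the order $\delta$. Consider a common step size, and suppose that no unit ball contains more than a fixed multiple of the number of elements in one fixed ball. This covers uniform grids of bounded mesh that fill a large enough fixed ball. It also covers, almost surely, the first $M$ terms of an i.i.d.\ sample from $\rho$. If $J/\delta$ were bounded along a sequence, any limit $m$ would have uniformly bounded mass on unit balls. Cauchy--Schwarz on disjoint unit balls would then give $\int dw/m'=\infty$, contradicting \eqref{eq:cost}. Hence $J/\delta\to\infty$ for these designs, however their size and step size are tuned.

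\subsection{Comparison with the optimal solution}

By Theorems \ref{th:bayes} and \ref{th:design}, $J_K/J_B\to N_K/N_B$ whenever $N_B<\infty$. We now determine when this ratio is one. We may assume that $c<\infty$. Since neither constant involves the noise, we take $\sigma_v=1$ in \eqref{eq:mstar}.

Let $H=L^2(m_*\,dw)$. Then $g=\Phi h$ with $h=\nu/m_*$. If $A$ denotes the covariance operator of $h$ on $H$, we have
\[
Q=\Phi A\Phi^*,\qquad\tr A=\tr\Phi^*\Phi=N_K .
\]
Let $S$ be the partial isometry in the polar decomposition of $\Phi A^{1/2}$. In terms of the Hilbert--Schmidt inner product,
\[
N_B=\tr(S^*\Phi A^{1/2})=\langle SA^{1/2},\Phi\rangle\le\|SA^{1/2}\|\,\|\Phi\|\le N_K .
\]
Equality forces $\Phi=SA^{1/2}$. Then $\Phi^*\Phi\preceq A$, and $\Phi^*\Phi=A$ because the traces agree. Conversely, $\Phi^*\Phi=A$ gives $Q^{1/2}=\Phi\Phi^*$, and hence $N_B=N_K$. Comparing the continuous kernels of $\Phi^*\Phi$ and $A$, we find that $N_B=N_K$ if and only if
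\begin{equation}\label{eq:rigid}
\frac{\langle\kappa_w,\kappa_{w'}\rangle_\rho}{\sqrt{r(w)r(w')}}=\frac{E\{\nu(w)\nu(w')\}}c\qquad\text{for all }w,w' .
\end{equation}
This is a continuous version of the proportionality condition recalled in the introduction. The numerator on the left is an entry of the kernelized correlation matrix studied in \cite{Chen}. For every input law, with $u=w-w'$,
\begin{equation}\label{eq:gram}
\langle\kappa_w,\kappa_{w'}\rangle_\rho=e^{-u^\top\Sigma^{-1}u/4}\;r\Big(\frac{w+w'}2\Big).
\end{equation}

The right side of \eqref{eq:rigid} depends only on $u$. So if \eqref{eq:rigid} holds, $2\log r(z)-\log r(z+u/2)-\log r(z-u/2)$ does not depend on $z$. Differentiating twice at $u=0$ shows that $\log r$ has a constant Hessian. Thus $\rho*\mathcal N(0,\Sigma/2)$ is Gaussian. Dividing characteristic functions shows that $\rho$ is Gaussian too. It is nondegenerate because it has full support.

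Now let $\rho$ be Gaussian with covariance $R_{xx}$, and translate it to have mean zero. With $D=\Sigma+2R_{xx}$,
\begin{equation}\label{eq:rgauss}
r(w)=|\Sigma|^{1/2}|D|^{-1/2}e^{-w^\top D^{-1}w}.
\end{equation}
By \eqref{eq:gram}, the left side of \eqref{eq:rigid} equals
\begin{equation}\label{eq:k}
k(u)=e^{-u^\top(\Sigma^{-1}-D^{-1})u/4}=e^{-u^\top B^{-1}u/2},\qquad B=2\Sigma+\Sigma R_{xx}^{-1}\Sigma .
\end{equation}
By \eqref{eq:nu}, $\nu$ has correlation function $k$ if and only if
\begin{equation}\label{eq:se}
q(u)=e^{-u^\top\Lambda^{-1}u/2}
\end{equation}
with $\Lambda=B+2\Sigma$. This is \eqref{eq:match}. In terms of $X=R_{xx}^{-1/2}\Sigma R_{xx}^{-1/2}$, it reads $(X+2I)^2=4I+R_{xx}^{-1/2}\Lambda R_{xx}^{-1/2}$, which has exactly one positive definite solution. We have proved our main result.

\begin{theorem}[Optimality of KLMS]\label{th:main}
Let the input law be Gaussian with covariance $R_{xx}$, and let $q$ be given by \eqref{eq:se}, with any positive definite $\Lambda$. For the bandwidth
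\begin{equation}\label{eq:sigma}
\Sigma=R_{xx}^{1/2}\Big[\big(4I+R_{xx}^{-1/2}\Lambda R_{xx}^{-1/2}\big)^{1/2}-2I\Big]R_{xx}^{1/2},
\end{equation}
we have $J_K(\delta)/J_B(\delta)\to1$. Conversely, if $N_B<\infty$ and $J_K(\delta)/J_B(\delta)\to1$ for some fixed $\Sigma$, then $\rho$ is Gaussian, $q$ has the form \eqref{eq:se}, and $\Sigma$ is given by \eqref{eq:sigma}.
\end{theorem}

Only the marginal law of the input has to be Gaussian. By the orthogonality principle, the steady-state mean-square difference between the outputs of an optimal KLMS filter and of the Kalman filter is $o(\delta)$.

We next bound the loss for other input laws. Keep \eqref{eq:se}. From \eqref{eq:const},
\begin{equation}\label{eq:cse}
c=(2\pi)^{-L}|\Sigma|^{-1}|\Lambda|^{1/2}|\Lambda-2\Sigma|^{-1/2}
\end{equation}
if $\Lambda-2\Sigma$ is positive definite, and $c=\infty$ otherwise. Take $\Sigma=\tau\Lambda$ with $0<\tau<1/2$. Put
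\[
G(u)=(\pi/2)^{-L/4}|\Lambda|^{-1/4}e^{-u^\top\Lambda^{-1}u},\qquad\Gamma(u)=\kappa(u,0)/G(u).
\]
Then $\Gamma$ is a bounded Gaussian function, and $\int G(x-w)G(x'-w)\,dw=q(x-x')$. The kernel $G(x-w)$ therefore has a singular value expansion $\sum_j\sqrt{\lambda_j}\,\chi_j(x)\psi_j(w)$ in $L^2(\rho\otimes dw)$, with $\psi_j$ orthonormal in $L^2(dw)$. Multiply it by $\Gamma(x-w)$ and take the $L^2(\rho)$ norm. For almost every $w$,
\[
\sqrt{r(w)}\le\sum_j\sqrt{\lambda_j}\,|\psi_j(w)|\;\|\chi_j\,\Gamma(\cdot-w)\|_\rho .
\]
By Fubini's theorem, $\int\|\chi_j\Gamma(\cdot-w)\|_\rho^2\,dw=\int\Gamma^2$, whatever $\rho$ is. Integration in $w$ and Cauchy--Schwarz give $N_K\le(c\int\Gamma^2)^{1/2}N_B$. Finally,
\[
\int\Gamma^2=|\Lambda|\Big(\frac{\pi^2\tau}{2(1-2\tau)}\Big)^{L/2},
\qquad\text{so}\qquad
c\int\Gamma^2=\big[8\tau(1-2\tau)^2\big]^{-L/2}.
\]
Since $N_B\le N_K<\infty$ here, the following result is proved.

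\begin{theorem}[Arbitrary input law]\label{th:any}
Let $q$ be given by \eqref{eq:se}, and let $\Sigma=\tau\Lambda$ with $0<\tau<1/2$. For every input satisfying Assumption 1,
\[
\lim_{\delta\to0}\frac{J_K(\delta)}{J_B(\delta)}\le\big[8\tau(1-2\tau)^2\big]^{-L/4}.
\]
For $\tau=1/6$, the right side is $(27/16)^{L/4}$.
\end{theorem}

\subsection{Dictionary size}

The dictionary constructed for Theorem \ref{th:design} is very large. In the setting of Theorem \ref{th:main}, we now replace it by a small one with one step size per element. Individual step sizes are familiar from proportionate filters \cite{Duttweiler}. The use of scaled Hermite zeros for Gaussian kernels comes from kernel quadrature \cite{KS,KOG}.

After an affine change of coordinates, $\rho=\mathcal N(0,I)$ and $\Sigma=\operatorname{diag}(\sigma_l^2)$. Write $N=N_K=N_B$. By \eqref{eq:rgauss}, $\sqrt{c\,r(w)}\,dw=N\,d\gamma(w)$, where $\gamma=\mathcal N(0,D)$. For a finite signed measure $\mu$, define the Hilbert seminorm $\|\mu\|_k$ by
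\[
\|\mu\|_k^2=\iint k(w-w')^2\,d\mu(w)\,d\mu(w').
\]

Consider one coordinate. Define $t\in(0,1)$ and $b>0$ by
\[
t+t^{-1}=2+\sigma^2,\qquad b^2=(2+\sigma^2)\frac{1-t}{1+t}.
\]
Let $h_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Mehler's formula \cite{Szego} states that, for $0\le s<1$,
\begin{equation}\label{eq:mehler}
\sum_{j\ge0}s^jh_j(z)h_j(z')=\frac1{\sqrt{1-s^2}}
\exp\Big(-\frac{s(z-z')^2}{2(1-s^2)}+\frac{s(z^2+z'^2)}{2(1+s)}\Big).
\end{equation}
Here $B=\sigma^2(2+\sigma^2)$, so $b^2/B=t/(1-t^2)$. Taking $s=t$ gives
\begin{equation}\label{eq:mercer}
k(w-w')=(1-t)\sum_jt^j\varphi_j(w)\varphi_j(w'),\qquad
\varphi_j(bz)=\Big(\frac{1+t}{1-t}\Big)^{1/4}h_j(z)\,e^{-tz^2/(2+2t)} .
\end{equation}
A change of variables shows that the $\varphi_j$ are orthonormal in $L^2(\gamma)$.

Let $(z_i,\mu_i)$ be the $n$-point Gauss--Hermite rule for $\mathcal N(0,1)$. It is exact up to degree $2n-1$, and $z_i^2\le4n$. Its remainder is a positive multiple of the derivative of order $2n$ at some point, so it never overestimates an even moment \cite{Szego}. Hence
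\begin{equation}\label{eq:under}
\sum_i\mu_ie^{sz_i^2}\le(1-2s)^{-1/2},\qquad0\le s<1/2 .
\end{equation}
Let $\gamma_n$ be the measure with masses $p_i$ at the points $w_i$, where
\begin{equation}\label{eq:nodes}
w_i=bz_i,\qquad p_i=\Big(\frac{1-t}{1+t}\Big)^{1/2}\mu_i\,e^{tz_i^2/(1+t)} .
\end{equation}
The ratio $p_i/\sqrt{r(w_i)}$ is a constant multiple of $\mu_ie^{z_i^2/2}$. Apply \eqref{eq:under} with $s=t/(1+t)$, and then with $s=(1-1/n)/2$ together with $z_i^2\le4n$. This gives
\begin{equation}\label{eq:sums}
\sum_ip_i\le1,\qquad\sum_ip_i/\sqrt{r(w_i)}=O(\sqrt n).
\end{equation}

Let $Y_{jj'}=\int\varphi_j\varphi_{j'}\,d\gamma_n=\sum_i\mu_ih_j(z_i)h_{j'}(z_i)$. This equals $\mathbf 1_{j=j'}$ when $j+j'<2n$. By \eqref{eq:mehler} and \eqref{eq:under}, $\sum_js^jY_{jj}\le1/(1-s)$. The choice $s=j/(j+1)$ gives $Y_{jj}\le e\,(j+1)$. Since $Y_{jj'}^2\le Y_{jj}Y_{j'j'}$, \eqref{eq:mercer} yields
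\begin{equation}\label{eq:quad}
\|\gamma-\gamma_n\|_k^2=(1-t)^2\sum_{j+j'\ge2n}t^{j+j'}(\mathbf 1_{j=j'}-Y_{jj'})^2=O(n^3t^{2n}).
\end{equation}

Return to $\R^L$. In coordinate $l$, use the rule \eqref{eq:nodes} with
\[
n_l=\Big\lceil\frac{\log(1/\delta)+4\log\log(1/\delta)}{2\log(1/t_l)}\Big\rceil
\]
nodes. Let $\tilde\gamma$ be the product of these rules. Denote its $M=\prod_ln_l$ atoms and masses again by $w_i$ and $p_i$. Take the $w_i$ as the dictionary, with step sizes
\begin{equation}\label{eq:steps}
\eta_i=\min\Big\{\frac{\delta Np_i}{\sigma_v\,r(w_i)},\ \sqrt\delta\Big\}.
\end{equation}

We check \eqref{eq:c1}. The Gauss--Hermite rules converge weakly to $\mathcal N(0,1)$, so $\tilde\gamma\to\gamma$ vaguely. On each compact set, the cap in \eqref{eq:steps} is eventually inactive. Hence $m_\delta\to m_*\,dw$ vaguely. Also $\beta\le M\sqrt\delta\to0$, and $\int r\,dm_\delta\le N/\sigma_v$.

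For \eqref{eq:c2}, take $\alpha_i=Np_i\,\nu(w_i)/\sqrt{c\,r(w_i)}$. By \eqref{eq:nu} and \eqref{eq:rigid},
\[
E\Big\{\Big\|g-\sum_i\alpha_i\kappa_{w_i}\Big\|_\rho^2\Big\}=N^2\|\gamma-\tilde\gamma\|_k^2 .
\]
The seminorm is multiplicative on product measures, and it is at most one on positive measures of mass at most one. Replacing one factor at a time and using \eqref{eq:quad}, we find that this error is $O(\delta/\log(1/\delta))$. Moreover, by \eqref{eq:sums},
\[
\sum_i\frac{E\{\alpha_i^2\}}{m_i}\le\sigma_vN\sum_ip_i+\sqrt\delta\,N^2\sum_i\frac{p_i^2}{r(w_i)}\le\sigma_vN+O(M\sqrt\delta).
\]
Thus this filter has $J/\delta\to\sigma_vN$.

To bound the size from below, suppose that the inputs are independent. Any filter that adapts the weights of $M'$ fixed functions from past data has an error at least equal to the mean-square distance from $g$ to their span. By the Karhunen--Lo\`eve bound, this is at least $\lambda_{M'+1}$. With $\sigma_v=1$ we found $Q^{1/2}=\Phi\Phi^*$, and this operator has the same nonzero eigenvalues as the kernel $Nk$ on $L^2(\gamma)$. By \eqref{eq:mercer}, the eigenvalues of $Q$ are therefore a constant times $\prod_lt_l^{2j_l}$, with $j_l\ge0$. Counting lattice points in a simplex shows that $(1+o(1))M/L!$ of them exceed $C\delta$, for any fixed $C>0$.

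\begin{theorem}[Dictionary size]\label{th:size}
In the Gaussian setting of Theorem \ref{th:main}, the dictionary \eqref{eq:nodes} with step sizes \eqref{eq:steps} satisfies
\[
\frac J{J_B}\to1,\qquad M\sim\prod_{l=1}^L\frac{\log(1/\delta)}{2\log(1/t_l)} .
\]
If the inputs are independent, every filter with fixed basis functions and error $O(\delta)$ needs at least $(1-o(1))M/L!$ of them. For $L=1$, the error and the size are then both asymptotically minimal.
\end{theorem}

\section{Examples}

We evaluate the formulas in two cases. The values below are computed in closed form and are not simulation results. For Gaussian inputs and the covariance \eqref{eq:se}, equations \eqref{eq:rgauss} and \eqref{eq:cse} give
\[
N_K=\Big(\frac{|\Lambda|\,|\Sigma+2R_{xx}|}{|\Sigma|\,|\Lambda-2\Sigma|}\Big)^{1/4},
\qquad
N_B=|I+4\Sigma_*^{-1}R_{xx}|^{1/4},
\]
where $\Lambda-2\Sigma$ is positive definite and $\Sigma_*$ is the bandwidth \eqref{eq:sigma}.

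In the first example, the input is scalar and standard normal, and the system has correlation length $3/2$. Then $\sigma^2=1/2$, $t=1/2$ and $N_K=N_B=\sqrt3$. The optimal filter has about $\log_4(1/\delta)$ elements, with
\[
w_i=\sqrt{5/6}\;z_i,\qquad
\eta_i=\min\big\{\sqrt5\,(\delta/\sigma_v)\,\mu_i\,e^{2z_i^2/3},\ \sqrt\delta\big\}.
\]
The natural choice of a kernel equal to the system covariance, $\sigma=3/2$, has $c=\infty$. With that kernel, $J/J_B\to\infty$ for every choice of dictionary and step sizes.

In the second example, we take the input and kernel of the first experiment in \cite{Chen}. The input consists of two consecutive samples of a Gaussian autoregressive process, $R_{xx}$ has eigenvalues $3/8$ and $1/8$, and the kernel is isotropic with $\sigma=1/4$. For a drifting system with $\Lambda=I/4$, we obtain $N_K^4=260$ and $N_B^4\approx256.99$. With a well-designed dictionary, that filter is asymptotically within $0.3\%$ of the Kalman filter.

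\section{Conclusion and perspectives}

For slow drift, a fixed dictionary can do the work of the covariance matrix propagated by the Kalman filter. In the Gaussian setting the replacement is exact to first order, and it needs only polylogarithmically many weights. For other input laws and the same system covariance, it costs at most $0.57$ dB per dimension. These results are asymptotic, they keep the kernel fixed, and the design uses the input law, the system covariance and the ratio $\delta/\sigma_v$. It remains to bound the second-order terms under mixing conditions, to learn the design online, and to treat rougher systems with other kernels or a shrinking bandwidth.

\end{document}
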